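# Proper Robust Learning of DNF and Horn Theories via Inductive Belief Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive belief merging handles inconsistent data by seeking a concept whose total distance to the examples is small. Koriche and Quinqueton developed it for terms of bounded length and asked whether it extends to richer classes. We remove the bound on length. Consider any distribution of labelled examples over $n$ variables, and suppose that some DNF of polynomial size lies at expected distance $\eta$ from an example. For fixed $\gamma>0$ and inverse polynomial $\varepsilon$, we learn a DNF with error at most $(1+\gamma)\eta+\varepsilon$. The time, the sample size and the size of the output are $2^{\tilde O(\sqrt n)}$, as for the proper learner of Alekhnovich et al. on noise-free data. The same holds for monotone DNF, and for Horn theories with error $\eta(2+\ln(1/\eta))+\varepsilon$. We also give a distance under which arbitrary propositional Horn theories can be merged in polynomial time to within a logarithmic factor. Unless P = NP, this factor is optimal up to a constant, and the guarantee does not extend to first-order Horn theories.

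## 1 Introduction

A learner of logical concepts has two obligations. It should return a formula of the language chosen by its user, in which case it is called *proper*. It should also remain useful when no formula of that language agrees with all the data. Mitchell's version spaces [2] meet the first obligation but not the second.

Koriche and Quinqueton [1] reconciled the two for $k$-DNF. They measure the distance from a concept to an example by the number of terms to be added or deleted before the example is classified correctly. They then minimize the sum of these distances to within a logarithmic factor. The same quantity appears as the number of attribute errors in online learning [3], and as the Hamming loss in rule set learning [4]. Their algorithm enumerates all $k$-terms, so it takes exponential time for unrestricted DNF. For Horn theories and first-order clausal theories, they left open both the choice of a distance and the existence of an approximation algorithm.

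Earlier subexponential algorithms for arbitrary distributions give up either robustness or properness. Alekhnovich et al. [5] learn DNF of polynomial size by DNF in time $2^{\tilde O(\sqrt n)}$, assuming consistent data. Klivans and Servedio [6] reach $2^{\tilde O(n^{1/3})}$ with polynomial threshold functions. A single conjunction can be learned from arbitrary labels in time $2^{\tilde O(\sqrt n)}$ [7], and even $2^{\tilde O(n^{1/3})}$ [8]. Boosting extends such learners to weighted votes of conjunctions, but it does not return a DNF, a monotone DNF or a Horn theory.

Another line of research competes with the least number of errors. Polynomial regression cannot do so for DNF in time $2^{n^{1-\Omega(1)}}$, because DNF of polynomial size can have almost linear approximate degree [9]. Recent progress uses membership queries and the uniform distribution [10]. For proper learning of disjunctions, the best published ratio is polynomial [11]. Fitting an unrestricted monotone concept with the fewest errors is tractable, whereas fitting a Horn theory is NP-hard [12].

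In this study, we show that the merging distance allows robustness and properness together, with no bound on the length of terms. The idea is to merge *blocks* of terms rather than single terms. There are far too many blocks to enumerate, but the best one can be found by minimum cuts.

Section 2 sets out the framework and introduces the *head distance* for Horn theories. Section 3 shows that every concept can be represented by blocks at a small additive cost. Section 4 gives the algorithms:

- Horn merging in polynomial time, to within a logarithmic factor (Theorem 2);
- subexponential merging with an output size independent of the number of examples (Theorem 3);
- a rounding scheme that replaces the logarithmic factor by $1+\gamma$ in the number of errors, for DNF and monotone DNF (Theorem 4).

The last two yield our main result, on learning under arbitrary distributions (Theorem 5). Section 5 proves the lower bounds.

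## 2 Inductive Belief Merging

We first fix the concept classes and then recall the distances to be minimized.

### 2.1 Preliminaries

Let $v_1,\dots,v_n$ be boolean variables, with $n\ge2$. A *term* is a non-contradictory set of literals, read as a conjunction. A *concept* is a set of terms, read as a disjunction. A formula *covers* the instances that satisfy it. We consider three classes:

- $\mathcal D$, which allows all terms;
- $\mathcal M$, which allows terms without negative literals;
- $\mathcal H$, which allows terms with at most one negative literal.

Horn theories are exactly the negations of the concepts of $\mathcal H$. After exchanging the two labels, learning $\mathcal H$ is therefore the same as learning Horn theories from interpretations. The *head* of a term of $\mathcal H$ is its negated variable, or $\bot$ if it has none. We write $\varphi_a$ for the set of terms of $\varphi$ with head $a$.

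A *training set* $E$ is a multiset of $m\ge1$ labelled instances, with positive part $E_p$ and negative part $E_n$. For $P\subseteq E$, we write $P(\varphi)$ for the examples of $P$ covered by $\varphi$. The number of misclassified examples is $\mathrm{err}(\varphi,E)$. Throughout, $s\ge2$ is an integer, and $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1]$ are reciprocals of integers. We shall use the function

$$\Lambda(x)=x\,(2+\ln(1/x)),\qquad \Lambda(0)=0,$$

which is increasing and concave on $[0,1]$.

### 2.2 Learning via Merging

Following [1], a metric on concepts induces a distance from a concept to an example: the distance to the nearest concept that classifies the example correctly.

The *term distance* of [1] is the size of the symmetric difference of two concepts. For a positive example $e$, the induced distance $d(\varphi,e)$ is 0 if $\varphi$ covers $e$, and 1 otherwise. For a negative example, it is the number of terms of $\varphi$ that cover $e$.

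On $\mathcal H$, we define the *head distance* between $\varphi$ and $\psi$ as the number of heads $a$ with $\varphi_a\ne\psi_a$. In logic programming terms, it counts the atoms whose definitions differ. The induced distance $h(\varphi,e)$ equals $d(\varphi,e)$ for a positive example. For a negative example, it is the number of heads $a$ such that $\varphi_a$ covers $e$.

Summing over the examples gives $d(\varphi,E)$ and $h(\varphi,E)$. Both are at least $\mathrm{err}(\varphi,E)$, and both vanish exactly on the version space. On $\mathcal H$ we have $h\le d$. For a given class, let

$$d_s^*(E)=\min\{d(\varphi,E):\varphi\text{ belongs to the class and has at most }s\text{ terms}\}.$$

Let $h^*(E)$ be the minimum of $h(\varphi,E)$ over all of $\mathcal H$, with no bound on size. The empty concept shows that both minima are at most $m$.

*Example 1.* Let $\varphi=\{\{v_1,\neg v_3\},\{v_2,\neg v_3\},\{v_1,\neg v_4\}\}$, and let $e$ be the instance $(1,1,0,0)$ with a negative label. Then $d(\varphi,e)=3$ and $h(\varphi,e)=2$.

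## 3 A Representation Theorem

Fix one of the three classes and an integer $b\ge1$. A *frame* is a term $f$ allowed by the class. In $\mathcal D$, all literals of $f$ are called *free*. In $\mathcal M$ and $\mathcal H$, only its positive literals are free.

Let $A$ be a set of at most $b$ free literals of $f$. The *cell* $f[A]$ is obtained from $f$ by negating the literals of $A$ in the case of $\mathcal D$, and by deleting them in the other two cases. A *block* of $f$ is any set of its cells, possibly empty. A block is thus a concept of the class with at most $(n+1)^b$ terms.

For an example $e$, let $A_f(e)$ be the set of literals of $f$ that $e$ falsifies. We call $e$ *near* $f$ if $A_f(e)$ consists of at most $b$ literals, all free. In $\mathcal D$, the cell $f[A]$ covers $e$ iff $A_f(e)=A$. In $\mathcal M$ and $\mathcal H$, it covers $e$ iff $A_f(e)\subseteq A$.

**Lemma 1.** *Given a frame $f$ and rational weights $g_e$ of arbitrary sign, a block $B$ of $f$ maximizing $\sum_{e\in E(B)}g_e$ can be found in time polynomial in $m$, $n$ and the length of the weights.*

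*Proof.* Blocks of $f$ cover only examples near $f$. Draw an arc between two such examples, from $e$ to $e'$, whenever $f[A_f(e)]$ covers $e'$. By the description above, the set of examples covered by any block is closed under following arcs. Conversely, a closed set $X$ is exactly the set covered by the block $\{f[A_f(e)]:e\in X\}$. A closed set of maximum weight is found by one minimum cut [13]. ∎

The *weight* of a list of blocks $\pi=(B_1,\dots,B_R)$, possibly from different frames, is

$$w(\pi)=\sum_{i=1}^R|E_n(B_i)|+\Big|E_p\setminus\bigcup_{i=1}^R E_p(B_i)\Big|.$$

Let $\varphi_\pi$ be the union of these blocks. Always $\mathrm{err}(\varphi_\pi,E)\le w(\pi)$. In $\mathcal D$, the cells of a frame are mutually exclusive, so $d(\varphi_\pi,E)\le w(\pi)$. In $\mathcal H$, they share one head, so $h(\varphi_\pi,E)\le w(\pi)$.

Frames are generated by generalizing random examples. Put $r=1+\lfloor n/(b+1)\rfloor$. A *trial* draws $r$ examples uniformly and independently from $E$. For each $j\le r$, let $g_j$ be the set of literals true in all of the first $j$ examples, and let $g_j^+$ be its positive part. For every $j$, the trial outputs:

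- $g_j$, in the case of $\mathcal D$;
- $g_j^+$, in the case of $\mathcal M$;
- $g_j^+$, together with $g_j^+\cup\{\ell\}$ for each negative literal $\ell\in g_j$, in the case of $\mathcal H$.

The elimination argument in the next proof is the one used for a single disjunction by Diakonikolas, Kane and Ren [8]. It is related to the disjointness protocol of Babai, Frankl and Simon [14].

**Theorem 1.** *Let $0<\delta<1$, and let $F$ be the set of frames produced by $\lceil\delta^{-r}\ln(8s)\rceil$ trials. With probability at least $7/8$, some list $\pi^*$ of $s$ blocks of frames in $F$ satisfies*

$$w(\pi^*)\le d_s^*(E)+s\delta m.$$

*Proof.* Let $\varphi$ attain $d_s^*(E)$. For each $t\in\varphi$, we seek a block $B_t$ that implies $t$ and covers all but at most $\delta m$ examples of $E_p(t)$. These blocks, padded with empty ones, form the required list. If $|E_p(t)|\le\delta m$, the empty block suffices, so assume otherwise.

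Consider one trial. As long as the first $j$ examples satisfy $t$, the trial outputs a frame $f_j\supseteq t$. It is $g_j$ in $\mathcal D$. In the other classes, it is $g_j^+$ together with the negative literal of $t$, if any. An example that satisfies $t$ can falsify only free literals of $f_j$. Call $f_j$ *good* if at most $\delta m$ examples of $E_p(t)$ fail to be near it.

Call the first draw *useful* if it lies in $E_p(t)$. Call a later draw useful if it lies in $E_p(t)$ and is not near the current frame. While all draws have been useful and no good frame has appeared, the next draw is useful with conditional probability greater than $\delta$.

Each useful draw after the first removes at least $b+1$ literals from the frame. After $r$ useful draws, at most $n-(r-1)(b+1)\le b$ literals remain, so the frame is good. Hence a trial yields a good frame with probability at least $\delta^r$, and all trials fail with probability at most $1/(8s)$.

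Given a good frame $f$, take

$$B_t=\{f[A_f(e)]:e\in E_p(t),\ e\text{ near }f\}.$$

Each of these sets $A_f(e)$ is disjoint from $t$, and $t\subseteq f$. So every cell of $B_t$ contains $t$, and $B_t$ implies $t$. Moreover, $B_t$ covers all examples of $E_p(t)$ near $f$. A union bound over the terms of $\varphi$ completes the proof. ∎

*Example 2.* In $\mathcal M$ with $n=4$, take $t=\{v_1,v_2\}$, $f=\{v_1,v_2,v_3,v_4\}$ and $b=1$. The block $\{\{v_1,v_2,v_3\},\{v_1,v_2,v_4\}\}$ implies $t$ and covers all its models except $(1,1,0,0)$.

## 4 Approximation Algorithms

### 4.1 Greedy Merging

Figure 1 applies to blocks the distorted greedy rule of Harshaw et al. [15]. The number of steps does not depend on $m$, which will matter for generalization. Step 2 is carried out by applying Lemma 1 to each frame.

> **Input:** a training set $E$, a nonempty set $F$ of frames, and integers $s\ge2$, $L\ge1$.
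> **Output:** a list $\pi$ of $sL$ blocks.
>
> 1. Set $R=sL$ and $P_0=E_p$. For $0\le i\le R$, let $\lambda_i=(1-1/s)^{R-i}$.
> 2. For $i=1,\dots,R$, choose a block $B_i$ of a frame in $F$ that maximizes $\lambda_i|P_{i-1}(B_i)|-|E_n(B_i)|$, and set $P_i=P_{i-1}\setminus P_{i-1}(B_i)$.
> 3. Return $\pi=(B_1,\dots,B_R)$.

**Figure 1:** MergeBlocks$(E,F,s,L)$

**Lemma 2.** *For every list $\pi^*$ of $s$ blocks of frames in $F$, the output satisfies $w(\pi)\le L\,w(\pi^*)+m\exp(-L)$.*

*Proof.* Write $w(\pi^*)=c+u$, where $u$ is the number of positive examples that $\pi^*$ leaves uncovered. Define

$$\Psi_i=\sum_{j\le i}|E_n(B_j)|+\lambda_i(|P_i|-u).$$

The blocks of $\pi^*$ together cover at least $|P_{i-1}|-u$ examples of $P_{i-1}$. Averaging over them shows that the maximum in step 2 is at least $(\lambda_i(|P_{i-1}|-u)-c)/s$. Since $\lambda_{i-1}=(1-1/s)\lambda_i$, we obtain $\Psi_i\le\Psi_{i-1}+c/s$. Also $\Psi_0\le m\exp(-L)$. Therefore

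$$w(\pi)=\Psi_R+u\le Lc+u+m\exp(-L).\qquad∎$$

Our first application answers both questions of [1] for propositional Horn theories. Grouping clauses by head turns merging into a covering problem with submodular costs, of the kind studied by Svitkina and Tardos [16].

**Theorem 2.** *A deterministic algorithm, running in time polynomial in $m$ and $n$, returns a concept $\psi\in\mathcal H$ with*

$$h(\psi,E)\le m\,\Lambda\big(h^*(E)/m\big).$$

*In particular, its ratio is at most $2+\ln m$, and it returns a consistent concept whenever one exists.*

*Proof.* Take $b=n$. Let $F$ consist of the frame $\{v_1,\dots,v_n\}$ and the $n$ frames $\{\neg v_j\}\cup\{v_i:i\ne j\}$. Every set of terms with a common head is then a block. So every $\varphi\in\mathcal H$ gives a list $(\varphi_a)_a$ of $n+1$ blocks, whose weight is $h(\varphi,E)$.

Run MergeBlocks with $s=n+1$ for $L=1,\dots,\lfloor\ln m\rfloor+1$, and keep the lightest list. If $h^*\ge1$, Lemma 2 with $L=\max(1,\lceil\ln(m/h^*)\rceil)$ gives weight at most $h^*(2+\ln(m/h^*))$. If $h^*=0$, the largest $L$ gives weight less than 1, hence 0. ∎

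The concept of Theorem 2 may grow with the training set. Random frames bound its size, for all three classes.

**Theorem 3.** *For each of $\mathcal D$, $\mathcal M$ and $\mathcal H$, there are a bound $M=(ns/\varepsilon)^{O(\sqrt n)}$ and a randomized algorithm with running time $M\cdot m^{O(1)}$ that returns a concept $\psi$ of the class with at most $M$ terms. With probability at least $3/4$,*

$$\mathrm{err}(\psi,E)\le m\,\Lambda\big(d_s^*(E)/m\big)+\varepsilon m.$$

*The same bound holds for $d(\psi,E)$ in the case of $\mathcal D$, and for $h(\psi,E)$ in the case of $\mathcal H$.*

*Proof.* Set $b=\lceil\sqrt n\rceil$, $L_0=\lceil\ln(2/\varepsilon)\rceil$ and $\delta=\varepsilon/(2sL_0)$. Generate $F$ as in Theorem 1. Run MergeBlocks for every $L\le L_0$, and return the union of the lightest list $\pi$. Since $r\le1+\sqrt n$, there are $(ns/\varepsilon)^{O(\sqrt n)}$ frames. The output has at most $sL_0(n+1)^b$ terms.

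Put $x=d_s^*(E)/m$. On the event of Theorem 1, Lemma 2 gives

$$w(\pi)/m\le Lx+\exp(-L)+\varepsilon/2\qquad\text{for all }L\le L_0.$$

If $x\ge\varepsilon/2$, choose $L=\max(1,\lceil\ln(1/x)\rceil)$, so that $Lx+\exp(-L)\le\Lambda(x)$. Otherwise choose $L=L_0$, so that $Lx\le\Lambda(x)$ and $\exp(-L)\le\varepsilon/2$. The three claims follow from the comparisons with $w(\pi)$ in Section 3. ∎

### 4.2 Removing the Logarithmic Factor

The logarithm comes from selecting $L$ times more blocks than the optimum uses, so that few positive examples escape. In $\mathcal D$ and $\mathcal M$, a conjunction of blocks can be expanded within the class. We shall see that conjoining $C$ blocks reduces the price of this oversampling from $L$ to about $L^{1/C}$.

For a probability distribution $\mu$ over blocks, define

$$p_\mu(e)=s\Pr_{B\sim\mu}[B\text{ covers }e],\qquad w(\mu)=\sum_{e\in E_n}p_\mu(e)+\sum_{e\in E_p}\max(0,1-p_\mu(e)).$$

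If $\mu^*$ is uniform over the entries of a list $\pi^*$ of $s$ blocks, then $w(\mu^*)=w(\pi^*)$. We minimize this relaxation by the method of Frank and Wolfe [17].

**Lemma 3.** *Let $1/\tau$ be a positive integer. In time polynomial in $m,n,|F|,s,1/\tau$, one can compute a distribution $\mu$ such that $w(\mu)\le w(\pi^*)+\tau m$ for every list $\pi^*$ of $s$ blocks of frames in $F$.*

*Proof.* Define $\Phi$ like $w$, with $\max(0,1-p)$ replaced by

$$q(p)=\begin{cases}1-p-\tau/2&\text{if }p\le1-\tau,\\(1-p)^2/(2\tau)&\text{if }1-\tau\le p\le1,\\0&\text{if }p\ge1.\end{cases}$$

Then $w-\tau m/2\le\Phi\le w$. The function $q$ is convex and its derivative is $(1/\tau)$-Lipschitz.

Let $\mu_0$ be concentrated on the empty block, and set $\alpha=\tau^2/(2s^2)$. Given $\mu_j$, apply Lemma 1 to every frame, with weight $-1$ on negative examples and $-q'(p_{\mu_j}(e))$ on positive ones. Let $\nu$ be concentrated on the best block found, and put $\mu_{j+1}=(1-\alpha)\mu_j+\alpha\nu$.

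The distribution $\nu$ minimizes the linearization of $\Phi$ at $\mu_j$, and each value $p(e)$ moves by at most $\alpha s$. With $G_j=\Phi(\mu_j)-\Phi(\mu^*)$, convexity and smoothness give

$$G_{j+1}\le(1-\alpha)G_j+\frac{\alpha^2s^2m}{2\tau}=(1-\alpha)G_j+\frac{\alpha\tau m}{4}.$$

Since $G_0\le m$, we have $G_j\le\tau m/2$ for $j=\lceil\alpha^{-1}\ln(4/\tau)\rceil$. This $\mu_j$ has the required property. ∎

The rounding in Figure 2 adapts Talagrand's random DNF [18], which O'Donnell and Wimmer [19] used to approximate majority.

> **Input:** a distribution $\mu$ over blocks, and integers $s\ge2$, $C\ge2$, $L\ge1$, $Q\ge1$.
> **Output:** a concept $\psi$.
>
> 1. Draw $\theta$ uniformly from $\{1/Q,2/Q,\dots,1\}$, and set $R=\lceil L(s/\theta)^C\rceil$.
> 2. Draw blocks $B_{ij}$ independently from $\mu$, for $i\le R$ and $j\le C$.
> 3. Expand $\bigvee_{i\le R}\bigwedge_{j\le C}B_{ij}$ into a DNF, discard contradictory terms, and return it.

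**Figure 2:** RoundBlocks$(\mu,s,C,L,Q)$

**Lemma 4.** *The output of RoundBlocks satisfies*

$$\mathbb E\,\mathrm{err}(\psi,E)\le\frac{C}{C-1}(L+1)^{1/C}\,w(\mu)+\Big(\exp(-L)+\frac1Q\Big)m.$$

*Proof.* Fix an example $e$ and write $p=p_\mu(e)$. Given $\theta$, the $R$ conjunctions cover $e$ independently, each with probability $(p/s)^C$.

Suppose that $e$ is positive. If $\theta\le p$, it is left uncovered with probability at most $\exp(-R(p/s)^C)\le\exp(-L)$. The event $\theta>p$ has probability at most $\max(0,1-p)+1/Q$.

Suppose that $e$ is negative, and put $a=(L+1)^{1/C}p$. As $s/\theta\ge1$, we have $R\le(L+1)(s/\theta)^C$. So $e$ is covered with probability at most $\min(1,(a/\theta)^C)$. This bound is nonincreasing in $\theta$, and its average over the $Q$ values is therefore at most

$$\int_0^\infty\min\big(1,(a/\theta)^C\big)\,d\theta=a+\frac a{C-1}.$$

Summing over the examples proves the claim. ∎

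**Theorem 4.** *For each of $\mathcal D$ and $\mathcal M$, there are bounds*

$$C=O\big(\gamma^{-1}\ln\ln(8/\varepsilon)\big),\qquad M=(ns/\varepsilon)^{O(C+\sqrt{Cn})}$$

*and a randomized algorithm with running time $M\cdot m^{O(1)}$ that returns a concept $\psi$ of the class with at most $M$ terms. With probability at least $3/4$,*

$$\mathrm{err}(\psi,E)\le(1+\gamma)\,d_s^*(E)+\varepsilon m.$$

*Proof.* Set $L=\lceil\ln(8/\varepsilon)\rceil$, $Q=8/\varepsilon$ and $C=1+\lceil2(1+\ln(L+1))/\gamma\rceil$. Then

$$\ln\Big(\frac C{C-1}(L+1)^{1/C}\Big)\le\frac{1+\ln(L+1)}{C-1}\le\frac\gamma2\le\ln(1+\gamma).$$

Generate frames with $b=\lceil\sqrt{n/C}\rceil$ and $\delta=\varepsilon/(16s)$, and apply Lemma 3 with $\tau=\varepsilon/16$. By Theorem 1, with probability at least $7/8$ we obtain $w(\mu)\le d_s^*(E)+\varepsilon m/8$. In that case, Lemma 4 bounds the expected number of errors of RoundBlocks by

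$$X=(1+\gamma)d_s^*(E)+\varepsilon m/2.$$

If $X\ge m$, every concept meets the desired bound. Otherwise, by Markov's inequality, one run makes more than $X+\varepsilon m/2$ errors with probability at most $1/(1+\varepsilon/2)$. The best of $O(1/\varepsilon)$ runs therefore succeeds with probability at least $7/8$.

For the complexity, note that $r\le1+\sqrt{Cn}$ and $bC\le C+\sqrt{Cn}$. The first inequality bounds the number of frames. The second bounds the size of the output, which is at most $(L+1)(sQ)^C(n+1)^{bC}$. Finally, monotone blocks expand into monotone terms. ∎

Lemmas 3 and 4 also apply in the setting of [1], with single $k$-terms and the empty concept as blocks, and with exhaustive search in place of Lemma 1. Take $s$ to be the number of $k$-terms, $L=\lceil\ln(8m)\rceil$, $Q=8m$ and $\tau=1/(8m(L+1))$. For fixed $k$ and $C\ge2$, we obtain in polynomial time a $Ck$-DNF with at most $2(L+1)^{1/C}w^*+1/2$ expected errors, where $w^*$ is the optimal distance of a $k$-DNF. Doubling the length of terms thus lowers the factor in the error bound from order $\ln m$ to order $\sqrt{\ln m}$.

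### 4.3 Learning under Arbitrary Distributions

The size bounds in Theorems 3 and 4 do not involve $m$, so their guarantees extend to unseen examples.

**Theorem 5.** *Fix one of the three classes and any distribution of labelled examples. Let $\eta$ be the minimum of $\mathbb E\,d(\varphi,e)$ over the concepts $\varphi$ of the class with at most $s$ terms. From independent examples, one can compute a concept of the same class whose probability of error is, with probability at least $2/3$, at most*

- *$(1+\gamma)\eta+\varepsilon$ for $\mathcal D$ and $\mathcal M$, in time $(ns/\varepsilon)^{O(C+\sqrt{Cn})}$ with $C$ as in Theorem 4;*
- *$\Lambda(\eta)+\varepsilon$ for $\mathcal H$, in time $(ns/\varepsilon)^{O(\sqrt n)}$.*

*If $\gamma$ is fixed and $s$ and $1/\varepsilon$ are polynomial in $n$, both bounds are $2^{\tilde O(\sqrt n)}$.*

*Proof.* Run the algorithm of Theorem 4, or that of Theorem 3 for $\mathcal H$, with accuracy $\varepsilon'$ and size bound $M$. Use $m=O((nM+s^2)/\varepsilon'^2)$ examples.

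There are at most $4^{nM}$ concepts with at most $M$ terms. For an optimal $\varphi$, the values $d(\varphi,e)$ lie in $[0,s]$. By Hoeffding's inequality and a union bound, two events hold together with probability at least $11/12$. First, the true and empirical error rates of every possible output differ by at most $\varepsilon'$. Second, $d_s^*(E)/m\le\min(1,\eta+\varepsilon')$.

With probability at least $2/3$, the algorithm succeeds as well. For $\mathcal D$ and $\mathcal M$, the true error is then at most $(1+\gamma)\eta+4\varepsilon'$. For $\mathcal H$, concavity and $\Lambda(0)=0$ give the bound $\Lambda(\eta)+\Lambda(\varepsilon')+2\varepsilon'$. It suffices to take for $\varepsilon'$ a small constant multiple of $\varepsilon^2$. ∎

When the terms of $\varphi$ are mutually exclusive, $\mathbb E\,d(\varphi,e)$ is just its probability of error. This is the case for the DNF read from a decision tree. The learner for $\mathcal D$ therefore has error at most $(1+\gamma)\,\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the least error of a decision tree with $s$ leaves.

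## 5 Lower Bounds

We now show that Theorem 2 cannot be strengthened in three natural directions.

For $0\le p<1$, let $h_p^*(E)$ be the minimum of $\sum_e h(\varphi,e)^p$ over $\mathcal H$, with the convention $0^0=0$. In the first-order setting, examples are finite interpretations of unary predicates, without equality. Concepts are disjunctions of existentially quantified conjunctions, each with at most one negative literal. They are the negations of first-order Horn theories. Let $o^*(E)$ be the least number of errors made by a single such conjunction with one variable.

**Theorem 6.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For some $c>0$, no polynomial-time algorithm always finds $\psi\in\mathcal H$ with $h(\psi,E)\le\max(1,c\ln m)\,h^*(E)$.*
2. *For fixed $c>0$ and $0\le p<1$, no polynomial-time algorithm always finds $\psi\in\mathcal H$ with $\mathrm{err}(\psi,E)\le c\,m\,\Lambda(h_p^*(E)/m)$.*
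3. *For fixed $c>0$, no polynomial-time algorithm always finds a first-order concept $\psi$ with $\mathrm{err}(\psi,E)\le c\,m\,\Lambda(o^*(E)/m)$.*

Part 3 rules out a first-order analogue of Theorem 2 for a whole family of distances. It applies whenever the distance is zero on correctly classified examples, at least one on the others, and bounded by a constant for theories with one clause. The term and head distances both qualify.

*Proof.* A *system* consists of a set $U$ of items, a set $W$ of objections, and options $a$, each with subsets $U_a\subseteq U$ and $W_a\subseteq W$. For a set $G$ of options, let $\mathrm{miss}(G)$ be the number of items lying in no $U_a$ with $a\in G$. Put $W(G)=\bigcup_{a\in G}W_a$ and

$$\mathrm{cost}_0(G)=\mathrm{miss}(G)+|W(G)|,\qquad \mathrm{cost}_1(G)=\mathrm{miss}(G)+\sum_{a\in G}|W_a|.$$

*Propositional encoding.* Use variables $y_u$ for items and $z_a$ for options, and the following $m=2|U|+|W|$ examples.

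- For each item $u$, a positive example $x_u$, in which $y_u$ and all the $z_a$ are false and the other variables are true.
- For each item $u$, a negative example $x'_u$, which agrees with $x_u$ on the $y$ variables and has $z_a$ true iff $u\in U_a$.
- For each objection $w$, a negative example $x_w$, with all $y$ variables true and $z_a$ false iff $w\in W_a$.

Consider the term $t_a=\{\neg z_a\}\cup\{y_u:u\notin U_a\}$. It covers $x_u$ iff $u\in U_a$, it covers $x_w$ iff $w\in W_a$, and it covers no $x'_u$. Hence $\{t_a:a\in G\}$ lies at head distance $\mathrm{cost}_1(G)$ from $E$.

Conversely, let $\psi\in\mathcal H$, and suppose that it classifies both $x_u$ and $x'_u$ correctly. The positive literals of a term covering $x_u$ are $y$ variables, and they also hold in $x'_u$. So the term must contain some $\neg z_a$ with $u\in U_a$. It then covers $x_w$ for all $w\in W_a$. Let $G$ collect the options obtained in this way. Every item missed by $G$ contributes an error on its own pair of examples. Therefore

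$$\mathrm{err}(\psi,E)\ge\mathrm{cost}_0(G),\qquad h(\psi,E)\ge\mathrm{cost}_1(G).\tag{1}$$

*Part 1.* Given an instance of set cover, take its sets as options and give each a private objection. Any $G$ can be completed to a cover of size at most $\mathrm{cost}_1(G)$. So $h^*(E)$ is the size of a minimum cover, and (1) transfers approximations. Set cover is NP-hard to approximate within some constant times the logarithm of the instance size [20].

*A gap system.* We use the following consequence of the PCP theorem and parallel repetition [21, 22]. An instance is a bipartite graph on $(X,Y)$, regular on the $Y$ side, with a map $\rho_{xy}:\Sigma\to\Sigma$ on each edge. A labelling $\alpha$ satisfies the edge $xy$ if $\rho_{xy}(\alpha(x))=\alpha(y)$. There is a constant $c_0$ such that, for every integer $D\ge2$, it is NP-hard to distinguish the following two cases on instances with $|\Sigma|\le D^{c_0}$:

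- (Yes) some labelling satisfies all edges;
- (No) every labelling satisfies at most a fraction $1/D$ of the edges.

As in Feige's reduction [23], we test agreement among several neighbours. A *star* is a tuple $\sigma=(y;x_1,\dots,x_D)$ of a vertex $y\in Y$ and neighbours of $y$, repetitions allowed. Let $T$ be the number of stars. The items are the pairs $(\sigma,i)$ with $i\le D$, and the objections are the pairs $(\sigma,\beta)$ with $\beta\in\Sigma$. The options are the pairs $(x,\alpha)\in X\times\Sigma$. Whenever $x_i=x$ in a star $\sigma$ with centre $y$, the option $(x,\alpha)$ contains the item $(\sigma,i)$ and the objection $(\sigma,\rho_{xy}(\alpha))$. Thus $m=T(2D+|\Sigma|)$.

In the Yes case, a satisfying labelling gives a set $G$ that misses no item. It raises exactly $T$ objections, each through at most $D$ options.

In the No case, take any $G$. Label each $x$ so that $(x,\alpha(x))\in G$ if possible, and arbitrarily otherwise. The contribution of a star to $\mathrm{cost}_0(G)$ is at least the number of distinct values among the $\rho_{x_iy}(\alpha(x_i))$. This is at least $D$ minus the number of pairs $i<j$ with equal values. Let $q_y(\beta)$ be the fraction of neighbours $x$ of $y$ with $\rho_{xy}(\alpha(x))=\beta$. In a random star, a given pair has equal values with probability

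$$\mathbb E_y\sum_\beta q_y(\beta)^2\le\mathbb E_y\max_\beta q_y(\beta)\le1/D.$$

Hence $\mathrm{cost}_0(G)\ge TD/2$.

*Part 2.* Encode the gap system as above. In the Yes case, $h_p^*(E)\le TD^p$, so the supposed algorithm makes at most

$$c\,TD^p\big(2+\ln(2D+D^{c_0})\big)$$

errors. This is less than $TD/2$ for a large enough constant $D$. In the No case, (1) gives at least $TD/2$ errors. Counting the errors would therefore separate the two cases.

*Part 3.* Use predicates $Z$ and $Y_w$ for $w\in W$. We describe each domain element by the predicates that are false on it:

- $\top$: none;
- $\xi_a$, for an option $a$: $Z$ and the $Y_w$ with $w\in W_a$;
- $\xi_w$, for an objection $w$: $Z$ and $Y_w$;
- $\xi'_w$: only $Y_w$.

Each item $u$ gives a positive example with domain $\{\xi_a:u\in U_a\}$. Each objection $w$ gives a negative example with domain $\{\xi_w,\top\}$. We add $|U|$ copies of a negative *guard* with domain $\{\top\}\cup\{\xi'_w:w\in W\}$. Again $m=2|U|+|W|$.

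The conjunction $\exists x\,\big(\neg Z(x)\wedge\bigwedge_{w\notin W(G)}Y_w(x)\big)$ makes at most $\mathrm{cost}_0(G)$ errors. So $o^*(E)\le T$ in the Yes case.

Now consider any concept $\psi$ in the No case. If it covers the guard, it makes at least $|U|=TD$ errors. Otherwise, take a conjunction of $\psi$ that covers the example of an item $u$, and fix a satisfying assignment. The conjunction has a negative literal, since otherwise sending all its variables to $\top$ would cover the guard. Say that the variable $x$ of this literal is assigned to $\xi_a$, where $u\in U_a$.

If the literal were $\neg Y_w(x)$, then $w\in W_a$, and sending $x$ to $\xi'_w$ and all other variables to $\top$ would cover the guard. So the literal is $\neg Z(x)$. For each $w\in W_a$, sending $x$ to $\xi_w$ and all other variables to $\top$ then covers the example of $w$. Collecting these options in $G$ gives $\mathrm{err}(\psi,E)\ge\mathrm{cost}_0(G)\ge TD/2$.

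With unary predicates and no equality, each variable of a conjunction can be checked separately, so errors can be counted in polynomial time. We conclude as in part 2, with $p=0$. ∎

## 6 Conclusion

The merging distance of [1] supports proper learning well beyond $k$-DNF. Measured against it, DNF, monotone DNF and Horn theories of polynomial size can be learned from arbitrary distributions and arbitrary labels in time $2^{\tilde O(\sqrt n)}$. On a given training set, counting heads makes propositional Horn merging approximable in polynomial time. Unless P = NP, the same guarantee is unavailable for smaller powers of the head distance and for first-order Horn theories.

Several questions remain. The concepts of Theorem 5 can be much larger than the target, and we have not shown that the exponent $\sqrt n$ is necessary. Theorem 4 bounds the errors of its output, whereas for the output's own merging distance we only have the logarithmic guarantee of Theorem 3. Finally, our algorithms return a single concept, and it would be useful to recover the pair of most specific and most general concepts provided in [1].
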